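\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Vois}{\mathsf{n}}
\newcommand{\pay}{\mathsf{payoff}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\val}{\mathsf{val}^*}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Optimal payoffs of randomised Nash equilibria are uncomputable,
even approximately, after two rounds of communication over a graph}
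\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomised Nash equilibria in games where players broadcast
words of arbitrary length to their neighbours in a communication graph.
For pure strategies, Bouyer and Thomasset showed that passing on the name
of a deviator is all the communication that is needed. We show that no
computable bound on messages exists for randomised strategies. On a fixed
directed graph with seven players, and for games with uniformly bounded
payoffs that consist of two rounds of messages and one simultaneous move,
the best equilibrium payoff of a player cannot be computed up to a fixed
additive error. This remains so if approximate equilibria are accepted.
The proof shows that classical messages which must keep a secret can
simulate entangled provers, and applies $\mathsf{MIP}^*=\mathsf{RE}$. The
result also holds on a fixed 2-connected undirected graph with fourteen
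players, and without messages if the arena has a loop. Two rounds is the
threshold: with one round before the move, short messages suffice for
approximation on every graph, although the exact problem with a strict
payoff threshold is already undecidable.
\end{abstract}

\section{Introduction}

Concurrent games over graphs model systems whose components act
simultaneously and pursue their own objectives. A Nash equilibrium
describes a behaviour of such a system that no component wants to leave on
its own. The basic algorithmic question, called constrained existence, is
whether some equilibrium has payoffs that meet a given specification.

For pure strategies, this question has been solved for many objectives by
reduction to a finite two-player game that records what the players
know~\cite{BBMU15,Bou18}. For randomised strategies it is
undecidable~\cite{UW11}, already with three players and terminal
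rewards~\cite{BMS14}. Those proofs use cycles in the arena and exact
constraints on payoffs. On an acyclic arena, a strategy is a finite list of
probabilities, and the question is decidable in the theory of the reals.

Bouyer and Thomasset~\cite{BT19}, following Renault and
Tomala~\cite{RT98}, added communication to these games. Vertices are
public. Each player sees the actions of her neighbours in a directed graph,
and hears the messages they broadcast, which are arbitrary words. The
central result of~\cite{BT19} is a normal form for pure equilibria: it is
enough to denounce the deviator and to relay the denunciation. A finite
abstraction, and hence algorithms, follow from this normal form.

Randomising players have a second use for messages, which is to correlate
their actions. Here too the classical results give a normal form. When
sufficiently many players are pairwise linked by private channels, talk can
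replace a mediator, and it yields essentially the polytope of correlated
equilibria~\cite{Bar92,Ger04}. One may therefore hope that, on any
communication graph, messages of a size computable from the game suffice,
at least on acyclic arenas and up to a small error.

\medskip
In this work we show that this is false. We consider the simplest arenas of
the model of~\cite{BT19}: $k$ rounds of messages, followed by one
simultaneous move in a finite game of complete information. Our results are
the following.
\begin{itemize}
\item For $k\ge2$ and a fixed directed graph with seven players, optimal
equilibrium payoffs cannot be approximated by any algorithm. From a Turing
machine we compute a game with payoffs in $[-13,13]$. If the machine halts,
an exact equilibrium with finitely many messages gives player $0$ more than
$1/3$. Otherwise, every $\eps$-equilibrium gives her at most $4\eps$
(Theorem~\ref{thm:main}). Consequently, the length of the messages needed
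by near-optimal equilibria has no computable bound
(Corollary~\ref{cor:length}).
\item The same gap occurs for $k=2$ on a fixed undirected graph with
fourteen players that is 2-connected, which is the hypothesis of the folk
theorem of~\cite{RT98}. It also occurs without any messages, if the rounds
of talk are replaced by a loop in which neighbours see each other's actions
(Theorem~\ref{thm:variants}). This is the setting that the conclusion
of~\cite{BT19} asks about, here with randomised strategies.
\item For $k=1$ and any graph, every equilibrium is approximated by one
with messages of logarithmic length (Theorem~\ref{thm:short}), so
approximation is decidable. Whether some exact equilibrium gives player $0$
a strictly positive payoff is nevertheless undecidable
(Theorem~\ref{thm:complexity}).
\end{itemize}

Everything in these games is classical, but the proof goes through quantum
information. Equilibrium conditions can force a message to be independent
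of a secret. If each of two messages is independent of the secret, then
each value of the secret defines a contraction between two fixed Hilbert
spaces. Two groups of players who cannot hear each other give a tensor
product of such contractions. We show that this is exactly the structure
needed to simulate two entangled provers, whose optimal success probability
is uncomputable by the theorem $\mathsf{MIP}^*=\mathsf{RE}$ of Ji,
Natarajan, Vidick, Wright and Yuen~\cite{JNVWY20}.

Several ingredients come from elsewhere. Passing from measure-preserving
maps to operators, and back through Gaussian vectors, is standard in
ergodic theory~\cite{Kec10}. Reading answers from Fourier coefficients is
familiar from probabilistically checkable proofs~\cite{Has01}. Our
one-round approximation adapts the sampling method of~\cite{Alt94,LMM03}.
The closest undecidability results we know concern communication without
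incentives: network coding~\cite{Li23} and, by reduction from nonlocal
games, entangled channel capacity~\cite{Mes22} and the capacity of
classical Gaussian networks~\cite{Gauss}. Hidden variables in networks
without secrecy constraints can be taken of bounded size~\cite{RGW18}, and
teams with prescribed shared randomness are studied in~\cite{BHT26}. To our
knowledge, the simulation of entanglement by private classical messages
given here is new, as is the undecidability of equilibrium problems with a
bounded number of rounds of talk.

\medskip
Section~\ref{sec:defs} presents the model. Section~\ref{sec:short} treats a
single round. Section~\ref{sec:constr} gives the main construction and
explains why it is correct, and Section~\ref{sec:complexity} draws the
algorithmic consequences. Complete proofs are in the appendix.

\section{Definitions}\label{sec:defs}

We write $\one[\cdot]$ for the indicator of a condition, and
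$s^+=\max(s,0)$. An expectation such as $\E_{x}$, with $x$ ranging over a
finite set, is taken for the uniform distribution.

\subsection{Concurrent games and communication graphs}

We recall the model of~\cite{BT19}. A \emph{concurrent game} has a finite
set $\Agt$ of players and a finite set of vertices, one of which is
initial. At each vertex, each player has a finite non-empty set of actions,
and a transition table maps the vertex and the tuple of actions to the next
vertex. Payoffs depend on the sequence of visited vertices. We only use
\emph{terminal rewards}: some absorbing vertices carry a rational payoff
vector, and a play that reaches none of them gives $0$ to everyone.

A \emph{communication graph} $G$ is a directed graph on $\Agt$. We write
$i\to j$ for an edge and then say that $j$ \emph{hears} $i$. The set
$\Vois(j)$ consists of $j$ and the players she hears. An undirected edge
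stands for two opposite edges. At each step, every player chooses an action
and one message in $\{0,1\}^*$, simultaneously with the others. The
\emph{view} of $j$ consists of the visited vertices and of the past actions
and messages of the players in $\Vois(j)$.

A \emph{(randomised) strategy} maps each view to a probability distribution
on pairs of an available action and a message. Equivalently, the player
draws a private random \emph{seed} at the start, and then plays a function
of her seed and her view. The seeds of different players are independent.
For a profile $\sigma$, we write $\pay_i(\sigma)$ for the expected payoff
of $i$.

\begin{definition}
Let $\eps\ge0$. A profile $\sigma$ is an \emph{$\eps$-equilibrium} if
$\pay_i(\sigma[i/\tau])\le\pay_i(\sigma)+\eps$ for every player $i$ and
every strategy $\tau$ of $i$. A \emph{Nash equilibrium} is a
$0$-equilibrium.
\end{definition}

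Let $\Gamma$ be a finite normal-form game with rational payoffs, and let
$k\ge0$. The concurrent game $\Gamma^k$ has vertices $v_0,\dots,v_k$ and
one terminal vertex for each action profile of $\Gamma$. At $v_s$ with
$s<k$, every player has a single action and the play moves to $v_{s+1}$. At
$v_k$ the players play $\Gamma$. Thus $\Gamma^k$ is $\Gamma$ preceded by
$k$ \emph{rounds} of messages. Later messages have no effect and we ignore
them. A profile is \emph{$b$-bounded} if it only prescribes messages of
length at most $b$, and \emph{finite} if it is $b$-bounded for some $b$.
Deviations are never required to be bounded.

\subsection{An example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,semithick,
  pl/.style={draw,circle,minimum size=8mm,inner sep=0pt}]
\node[pl] (L1) at (0,1.6) {$L_1$};
\node[pl] (L2) at (0,0) {$L_2$};
\node[pl] (F) at (2.5,1.6) {$F$};
\node[pl] (T) at (2.5,0) {$T$};
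\node[pl] (R1) at (5,1.6) {$R_1$};
\node[pl] (R2) at (5,0) {$R_2$};
\node[pl] (Z) at (7,0.8) {$0$};
\draw[->] (L1)--(F); \draw[->] (L1)--(L2); \draw[->] (L2)--(T);
\draw[->] (R1)--(F); \draw[->] (R1)--(R2); \draw[->] (R2)--(T);
\end{tikzpicture}
\caption{The graph $G_7$. Its edges are $L_1\to F$, $L_1\to L_2$,
$L_2\to T$, $R_1\to F$, $R_1\to R_2$ and $R_2\to T$. Player $0$ is
isolated.}
\label{fig:G7}
\end{figure}

Consider the graph $G_7$ of Figure~\ref{fig:G7}. We call $F$ and $T$ the
\emph{receivers}. Suppose that, at the final move, $L_2$ and $R_2$ play
bits $u$ and $w$, that $F$ plays a bit $f$, and that $T$ plays a table
$t\colon\{0,1\}^2\to\{0,1\}$. We would like $f=t(u,w)$ to hold, for a
non-constant table, although neither receiver knows anything about $(u,w)$.

Two rounds are enough. First $L_1$ broadcasts a uniform bit $\ell_F$. Then
$L_2$ draws $u$ uniformly and broadcasts $\ell_T=\ell_F\oplus u$. The right
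side produces $r_F$, $w$ and $r_T$ in the same way. Now $F$ can play
$\ell_F\wedge r_F$, and $T$ can play the table
$(c,c')\mapsto(\ell_T\oplus c)\wedge(r_T\oplus c')$.

Secrecy can be imposed through payoffs. Let $F$ also guess $u$, winning
$1/2$ if she is right and losing $1/2$ otherwise. In a Nash equilibrium,
her payoff is $0$ if and only if $u$ is uniform and independent of her
view. Our construction asks which tables $T$ can play under such
constraints.

\subsection{Nonlocal games}

A \emph{free game} is a tuple $\calN=(X,Y,A,D)$, where $X$ and $Y$ are
finite non-empty sets of questions, $A=\mathbb F_2^m$ is a set of answers,
and $D$ assigns to each $(x,y)\in X\times Y$ a set
$D_{xy}\subseteq A\times A$ of accepted pairs. A \emph{quantum strategy}
consists of two separable Hilbert spaces, a unit vector $\psi$ in their
tensor product, and positive operators $E^L_{x,a}$ on the first space and
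$E^R_{y,b}$ on the second, such that $\sum_aE^L_{x,a}=I$ and
$\sum_bE^R_{y,b}=I$ for all $x,y$. Its success probability is
\[
\E_{x,y}\sum_{(a,b)\in D_{xy}}
\big\langle\psi,(E^L_{x,a}\otimes E^R_{y,b})\,\psi\big\rangle ,
\]
and $\val(\calN)$ is the supremum of this quantity. It is standard that the
supremum does not change if the spaces are finite-dimensional and the
operators are orthogonal projections (by Naimark dilation
and~\cite{SW08}). We need only one further fact about these games.

\begin{theorem}[\cite{JNVWY20,JPY14}]\label{thm:mip}
From a Turing machine $\calM$ one can compute a free game $\calN$ such that
$\val(\calN)=1$ if $\calM$ halts, and $\val(\calN)\le1/400$ otherwise.
\end{theorem}

Appendix~\ref{app:mip} derives this form from the two cited papers. The
hardness of free games, with much better parameters, is due to Natarajan
and Zhang~\cite{NZ23}.

\subsection{The decision problems}

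We constrain only the payoff of one distinguished player, called $0$.

\begin{problem}[Constrained existence]
Given a concurrent game, a communication graph and a rational $\gamma$, is
there a Nash equilibrium $\sigma$ with $\pay_0(\sigma)>\gamma$?
\end{problem}

\begin{problem}[Approximate constrained existence]
Given in addition a rational $\eps>0$, answer ``yes'' if some Nash
equilibrium gives player $0$ at least $\gamma$, and ``no'' if no
$\eps$-equilibrium gives her at least $\gamma-\eps$. In the remaining cases
either answer is allowed.
\end{problem}

The second problem relaxes both the payoff and the equilibrium condition.
It is easy to solve from any approximation of the best equilibrium payoff
of player $0$ to within less than $\eps/2$.

\section{Reduction to short messages when there is one round}
\label{sec:short}

With a single round, an approximate version of the normal form
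of~\cite{BT19} survives randomisation.

\begin{theorem}\label{thm:short}
Let $\Gamma$ have $n$ players, at most $m$ actions per player and payoffs
in $[0,1]$. Let $G$ be any communication graph, and let $0<\eps\le1$. For
every Nash equilibrium $\sigma$ of $\Gamma^1$ there is an
$\eps$-equilibrium $\hat\sigma$ with
$|\pay_i(\hat\sigma)-\pay_i(\sigma)|\le\eps$ for all $i$, in which each
player chooses her message uniformly from a set of
$N=O(n\eps^{-2}\log(nm/\eps))$ words of length $\lceil\log_2N\rceil$. The
number $N$ is computable from $n$, $m$ and $\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:short}. Messages of the first round are
independent, so the message distribution of each player can be replaced by
a random sample from it. A deviator learns the samples chosen by her
neighbours. About the other players she learns nothing, and their empirical
distributions are close enough to the true ones.

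This argument breaks down with two rounds. A second message can mask a
secret with a first one, as in our example, and sampling destroys the mask.
The next section shows that the argument cannot be repaired.

\section{The two-receiver construction}\label{sec:constr}

We fix a free game $\calN=(X,Y,A,D)$, and build from it a normal-form game
$\Gamma_\calN$ whose players are the vertices of $G_7$.

\subsection{Description of the game}

Let $U=X\times A$ and $W=Y\times A$. We write their elements as
$u=(x,\alpha)$ and $w=(y,\beta)$. For $a,\alpha\in A$, let
$\chi_a(\alpha)=(-1)^{a\cdot\alpha}$. The Fourier coefficients of a
function $g\colon U\times W\to\mathbb R$ are
\[
\hat g(x,y,a,b)=\E_{\alpha,\beta}\;
\chi_a(\alpha)\chi_b(\beta)\,g\big((x,\alpha),(y,\beta)\big).
\]
Its \emph{accepted weight} is
\[
\wt(g)=\E_{x,y}\sum_{(a,b)\in D_{xy}}\hat g(x,y,a,b)^2 .
\]
Equip $U\times W$ with the uniform measure, and let $\Pi$ be the orthogonal
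projection that sets $\hat g(x,y,a,b)$ to zero whenever
$(a,b)\notin D_{xy}$. By Parseval's identity, $\wt(g)=\|\Pi g\|^2$. A
\emph{table} is a function $t\colon U\times W\to\{\pm1\}$. Its accepted
weight is a rational number in $[0,1]$.

The actions of $\Gamma_\calN$ are as follows.
\begin{itemize}
\item $L_2$ plays $u\in U\cup\{\bot\}$ and $R_2$ plays
$w\in W\cup\{\bot\}$. Playing $\bot$ is called \emph{abstaining}.
\item $F$ plays a sign $f\in\{\pm1\}$, and $T$ plays a table $t$.
\item Each receiver $i\in\{F,T\}$ also places two \emph{bets},
$S_i\subseteq U$ and $S'_i\subseteq W$.
\item Players $0$, $L_1$ and $R_1$ have a single action.
\end{itemize}
Players $L_1,L_2,R_1,R_2$ always get $0$. If somebody abstains, all payoffs
are $0$ and we put $\score=0$. Otherwise we put
\begin{align*}
\score&=\wt(t)-4\cdot\one[f\ne t(u,w)]-\tfrac1{10},\\
\pay_i&=\one[u\in S_i]-\frac{|S_i|}{|U|}
       +\one[w\in S'_i]-\frac{|S'_i|}{|W|}\qquad(i\in\{F,T\}),\\
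\pay_0&=\score-2\,(\pay_F+\pay_T).
\end{align*}
All payoffs lie in $[-13,13]$. Player $0$ wants a table of large accepted
weight that predicts $f$. She pays for anything that the receivers learn
about $u$ and $w$.

\subsection{An example}

Suppose that $\calN$ is won by deterministic answers $a(x)$ and $b(y)$.
Then one-bit messages suffice. Let $\ell_F$ and $r_F$ be uniform signs, let
$u$ and $w$ be uniform, and put
\[
\ell_T=\chi_{a(x)}(\alpha)\,\ell_F,\qquad
r_T=\chi_{b(y)}(\beta)\,r_F .
\]
Receiver $F$ plays $\ell_Fr_F$. Receiver $T$ plays the table
\[
\big((x,\alpha),(y,\beta)\big)\mapsto
\ell_T\,r_T\,\chi_{a(x)}(\alpha)\,\chi_{b(y)}(\beta).
\]
Neither receiver learns anything, the prediction is always right, and the
table has accepted weight $1$. Player $0$ gets $9/10$.

For a quantum strategy we do the same in higher dimension. The uniform sign
becomes a Gaussian vector, the factor $\chi_{a(x)}(\alpha)$ becomes the
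unitary operator $\sum_a\chi_a(\alpha)E^L_{x,a}$, and the product
$\ell_Fr_F$ becomes the bilinear form defined by the state $\psi$.

\subsection{Correctness of the construction}

We first summarise what one side of the graph can do.

\begin{definition}
A \emph{left source} is a probability distribution $p$ of a triple
$(u,\ell_F,\ell_T)$, where $u\in U\cup\{\bot\}$ and $\ell_F,\ell_T$ range
over countable sets. We put $\theta(p)=\Pr(u\ne\bot)$. Its \emph{leak} to
$i\in\{F,T\}$ is
\[
\delta_i(p)=\sum_{u_0\in U}\sum_{\ell}
\Big(\Pr(u=u_0,\ \ell_i=\ell)
-\frac{\Pr(u\ne\bot,\ \ell_i=\ell)}{|U|}\Big)^{\!+}.
\]
The source is \emph{private} if $\theta(p)=1$ and
$\delta_F(p)=\delta_T(p)=0$. This means that $u$ is uniform on $U$,
independent of $\ell_F$, and independent of $\ell_T$. \emph{Right sources}
$q$, for triples $(w,r_F,r_T)$, are defined in the same way with $W$ in
place of $U$.
\end{definition}

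A \emph{scheme} consists of a left source $p$, an independent right source
$q$, a sign-valued function $f(\ell_F,r_F)$ and a table-valued function
$t(\ell_T,r_T)$. A scheme makes $\score$ a random variable. For
$i\in\{F,T\}$ we put
\[
\lambda_i(p,q)=\theta(q)\,\delta_i(p)+\theta(p)\,\delta_i(q).
\]
A receiver who knows $\ell_i$ and $r_i$ can earn $\lambda_i(p,q)$ by
betting. The next two lemmas are the core of the paper.

\begin{lemma}\label{lem:complete}
If $\val(\calN)=1$, there is a scheme whose sources are private and
finitely supported, and which satisfies $\E[\score]>1/3$.
\end{lemma}

\begin{lemma}\label{lem:sound}
If $\val(\calN)\le1/400$, every scheme satisfies
$\E[\score]\le2\lambda_F(p,q)+2\lambda_T(p,q)$.
\end{lemma}

The first lemma follows the example above. Privacy holds because Gaussian
vectors are invariant under unitary operators, and it is preserved exactly
when the vectors are rounded to finitely many values.

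The second lemma goes in the opposite direction. Suppose the sources are
private. For each $u$, conditional expectation maps functions of $\ell_F$
to functions of $\ell_T$. Privacy says that this map is a contraction
between two $L^2$ spaces which do not depend on $u$. The Fourier transform
in $\alpha$ turns these contractions into a quantum measurement. The
function $f$ is a unit vector in the tensor product of the left and right
spaces, and it serves as the entangled state. The success probability of
the resulting quantum strategy bounds the accepted weight of the best
prediction of $f$ available to $T$. No step depends on the number of
messages, and small leaks cause a proportionally small error.

Once schemes are related to strategy profiles, we obtain our main theorem.
Its proof is in Appendix~\ref{app:correct}.

\begin{theorem}\label{thm:main}
From a Turing machine $\calM$ one can compute a seven-player game $\Gamma$,
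with rational payoffs in $[-13,13]$, such that the following holds for the
communication graph $G_7$.
\begin{enumerate}
\item If $\calM$ halts, then for every $k\ge2$ the game $\Gamma^k$ has a
finite Nash equilibrium $\sigma$ with $\pay_0(\sigma)>1/3$. Moreover,
$\Gamma^1$ has a finite Nash equilibrium $\sigma$ with $\pay_0(\sigma)>0$.
\item If $\calM$ does not halt, then for all $k\ge1$ and $\eps\ge0$, every
$\eps$-equilibrium $\sigma$ of $\Gamma^k$ satisfies
$\pay_0(\sigma)\le4\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}
Player $0$ has no influence on the play. If the factor $2$ in her payoff is
replaced by $3$, the equilibria are unchanged, and the sum of all payoffs
equals her former payoff. So the same gap holds for social welfare.
\end{remark}

\subsection{Other communication mechanisms}

Neither one-way edges nor explicit messages are essential. Let $H_{14}$ be
the undirected graph formed by the three paths
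\begin{gather*}
L_1 - L_F - F - R_F - R_1,\qquad L_1 - L_T - T - R_T - R_1,\\
L_1 - L_2 - 0 - Z_1 - Z_2 - Z_3 - R_2 - R_1 .
\end{gather*}
It is 2-connected. We regard $\Gamma$ as a game on its fourteen vertices,
by giving each new player one action and payoff $0$.

Let also $\Gamma^\circ$ be the following concurrent game, in which
\emph{no messages are sent}. At the initial vertex $v_0$, every player has
two actions, $0$ and $1$. The play stays at $v_0$ until player $0$ chooses
action $1$. It then moves to a vertex $v_1$, where $\Gamma$ is played.

\begin{theorem}\label{thm:variants}
Let $\Gamma$ be the game of Theorem~\ref{thm:main}. Consider either
$\Gamma^2$ with the graph $H_{14}$, or $\Gamma^\circ$ with the graph $G_7$.
If $\calM$ halts, some Nash equilibrium gives player $0$ more than $1/3$.
Otherwise, for every $\eps\ge0$, every $\eps$-equilibrium gives her at most
$4\eps$.
\end{theorem}

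\section{Complexity analysis}\label{sec:complexity}

We can now classify the two problems by the number of rounds. Proofs are in
Appendix~\ref{app:complexity}. We call the approximate problem
\emph{$\mathsf{RE}$-complete} if the halting problem reduces to it, and
some algorithm halts on all instances that require ``yes'' and on none that
require ``no''.

\begin{theorem}\label{thm:complexity}
Fix $k$, and consider inputs of the form $\Gamma^k$.
\begin{enumerate}
\item For $k=0$, both problems are decidable.
\item For $k=1$, approximate constrained existence is decidable.
Constrained existence is undecidable, already for the graph $G_7$ and
$\gamma=0$.
\item For $k\ge2$, approximate constrained existence is
$\mathsf{RE}$-complete. Hardness holds already for the graph $G_7$, payoffs
in $[-13,13]$, $\gamma=1/3$ and $\eps=1/20$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:variants}, the approximate problem with these constants
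is also undecidable for two rounds on $H_{14}$, and for the message-free
games $\Gamma^\circ$ on $G_7$. Finally, we obtain the failure of any
effective normal form for messages.

\begin{corollary}\label{cor:length}
For every computable function $B$ from games to integers, there is a game
$\Gamma$ with payoffs in $[-13,13]$ such that, with the graph $G_7$:
\begin{itemize}
\item $\Gamma^2$ has a finite Nash equilibrium that gives player $0$ more
than $1/3$;
\item under every $\frac1{20}$-equilibrium of $\Gamma^2$ that gives her
more than $1/5$, a message longer than $B(\Gamma)$ is sent with positive
probability.
\end{itemize}
\end{corollary}

\section{Conclusion}

For pure strategies, the unbounded messages of~\cite{BT19} can be replaced
by the name of a player. We have shown that, for randomised strategies,
they cannot be replaced by messages of any computable length, even
approximately and even when the game has only three steps. The difficulty
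does not come from long plays or from identifying deviators. It comes from
the secret correlations that an incomplete network can produce, which are
rich enough to simulate entanglement. With one round of talk, approximation
is possible on every graph.

We have not classified the graphs on which approximation is possible, and
we do not claim that seven players are necessary. On undirected graphs, our
proof uses the fact that the number of rounds is small compared with the
distances in the graph. It would be interesting to know whether
approximation becomes decidable on 2-connected undirected graphs when the
players may talk for as long as they wish.

\appendix

\section{Proof of Section~\ref{sec:short}}\label{app:short}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Put $\eta=\eps/4$. Let $N$ be the least integer such that
$\rho=\exp(-2\eta^2N/n)$ satisfies $m\rho<\eta$ and $(2n+nN)\rho<1$. Then
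$N=O(n\eps^{-2}\log(nm/\eps))$. We use McDiarmid's
inequality~\cite{McD89} in the following form. Suppose that a function of
at most $nN$ independent variables changes by at most $1/N$ when one
variable changes. Then it exceeds its mean by more than $\eta$ with
probability at most $\rho$.

Let $\mu_j$ be the distribution of the message of $j$ under $\sigma$. For a
vector $z$ of messages, let $g_i(z)$ be the expected payoff of $i$ when the
actions are chosen according to $\sigma$ after $z$. Let $g_i(c;z)$ be the
same quantity when $i$ plays action $c$ instead. For a fixed player $i$,
put $O=\Vois(i)\setminus\{i\}$ and $H=\Agt\setminus\Vois(i)$. The best
payoff that $i$ can obtain by sending the word $y$ is
\[
d_i(y)=\E_{z_O}\max_c\ \E_{z_H}\ g_i(c;y,z_O,z_H),
\]
where the $z_j$ are independent with laws $\mu_j$. Since $\sigma$ is a Nash
equilibrium, $d_i(y)\le\pay_i(\sigma)$ for every $y$.

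Draw independent samples $z_j^1,\dots,z_j^N$ from $\mu_j$, for all $j$. For
each outcome of the samples, define $\hat\sigma$ as follows. Each player
sends a uniform index in $\{1,\dots,N\}$, coded on $\lceil\log_2N\rceil$
bits. A word that is not a code is read as the index $1$. Each player then
acts as in $\sigma$, treating the index $s$ sent by $j$ as the message
$z_j^s$.

The payoff $\pay_i(\hat\sigma)$ is the average of $g_i$ over all vectors of
indices. Its mean is $\pay_i(\sigma)$, and changing one sample changes it
by at most $1/N$. Hence
\begin{equation}\label{eq:s1}
|\pay_i(\hat\sigma)-\pay_i(\sigma)|\le\eta
\end{equation}
except with probability $2\rho$.

The best payoff that $i$ can obtain against $\hat\sigma$ by sending the
index $s$ is
\[
\hat d_i(s)=\E_{(s_j)_{j\in O}}\max_c\ \E_{(s_j)_{j\in H}}\
g_i\big(c;z_i^s,(z_j^{s_j})_{j\ne i}\big).
\]
Condition on $z_i^s=y$. Fix for a moment the samples and the indices of the
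players in $O$, and call $z_O$ the resulting messages. For each $c$, the
inner average exceeds its mean $\E_{z_H}g_i(c;y,z_O,z_H)$ by more than
$\eta$ with probability at most $\rho$. So the mean of the maximum over $c$
is at most $\max_c\E_{z_H}g_i(c;y,z_O,z_H)+\eta+m\rho$. It follows that the
conditional mean of $\hat d_i(s)$ is at most $d_i(y)+2\eta$. Changing one
sample of a player $j\ne i$ changes $\hat d_i(s)$ by at most $1/N$. Hence
\begin{equation}\label{eq:s2}
\hat d_i(s)\le\pay_i(\sigma)+3\eta
\end{equation}
except with probability $\rho$.

Since $(2n+nN)\rho<1$, some outcome of the samples satisfies~\eqref{eq:s1}
and~\eqref{eq:s2} for all $i$ and $s$. For this outcome, no deviation from
$\hat\sigma$ gains more than $4\eta=\eps$.
\end{proof}

\section{Correctness of the two-receiver construction}\label{app:correct}

\subsection{Hard free games}\label{app:mip}

We use two published results. They concern nonlocal games in which the pair
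of questions has an arbitrary distribution $\pi$, and the answers lie in
finite sets $A_1$ and $A_2$.
\begin{itemize}
\item By~\cite{JNVWY20}, one can compute from $\calM$ such a game, with
rational $\pi$, whose value is $1$ if $\calM$ halts and at most $1/2$
otherwise.
\item By~\cite[Theorem~I.2]{JPY14}, there is a constant $c>0$ with the
following property. If $\pi$ is a product distribution and the game has
value $v$, then its $n$-fold parallel repetition has value at most
$(1-(1-v)^3)^{cn/\log(|A_1||A_2|)}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:mip}]
Start from the game of~\cite{JNVWY20}. Draw the questions uniformly and
independently, and accept all answers when $\pi(x,y)=0$. Let $\pi_{\min}$
be the least positive value of $\pi$. A strategy that fails with
probability $e$ in the old game fails with probability between $e/(|X||Y|)$
and $e/(\pi_{\min}|X||Y|)$ in the new one. So the new value is $1$ if
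$\calM$ halts, and at most $1-1/(2|X||Y|)$ otherwise. By~\cite{JPY14}, a
computable number of parallel repetitions brings the second bound below
$1/400$. Repetition keeps the questions uniform and independent, and
product strategies show that it preserves value $1$. Finally, pad both
answer sets to $\mathbb F_2^m$ with answers that are always rejected. This
does not change the value.
\end{proof}

\subsection{From quantum strategies to schemes}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Put $\eta=1/200$. Choose a quantum strategy on
$\mathbb C^d\otimes\mathbb C^d$, made of projections, with success
probability at least $1-\eta^2$. For $u=(x,\alpha)$ and $w=(y,\beta)$, let
\[
O^L_u=\sum_a\chi_a(\alpha)E^L_{x,a},\qquad
O^R_w=\sum_b\chi_b(\beta)E^R_{y,b}.
\]
These operators are Hermitian and unitary.

\smallskip\noindent\emph{A Gaussian bilinear form.}
Let $\xi$ and $\zeta$ be independent standard complex Gaussian vectors in
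$\mathbb C^d$. Their coordinates are independent and circularly symmetric,
with $\E|\xi_j|^2=\E|\zeta_j|^2=1$, and their laws are invariant under
unitary operators. For $\varphi\in\mathbb C^d\otimes\mathbb C^d$, put
\[
Z_\varphi(\xi,\zeta)=\sqrt2\,\operatorname{Re}
\langle\varphi,\xi\otimes\zeta\rangle .
\]
This is real-linear in $\varphi$. We have
$\E|\langle\varphi,\xi\otimes\zeta\rangle|^2=\|\varphi\|^2$ and
$\E\langle\varphi,\xi\otimes\zeta\rangle^2=0$, so
$\E Z_\varphi^2=\|\varphi\|^2$.

Let $s_1,\dots,s_d$ be the Schmidt coefficients of $\psi$, so that
$\sum_js_j^2=1$. By unitary invariance, $Z_\psi$ has the law of
$\sqrt2\operatorname{Re}\sum_js_j\xi_j\zeta_j$. Given $\zeta$, the latter
is a centred real Gaussian of variance $\sum_js_j^2|\zeta_j|^2$. The square
root is concave and $\E|\zeta_j|=\sqrt\pi/2$, so
\begin{equation}\label{eq:l1}
\E|Z_\psi|=\sqrt{2/\pi}\ \E\Big(\sum_js_j^2|\zeta_j|^2\Big)^{1/2}
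\ge\sqrt{2/\pi}\,\sum_js_j^2\,\E|\zeta_j|=\frac1{\sqrt2}.
\end{equation}

\smallskip\noindent\emph{A random table.}
Define a random function $z$ on $U\times W$ by
\[
z(u,w)=Z_\psi(O^L_u\xi,O^R_w\zeta)
=Z_{(O^L_u\otimes O^R_w)\psi}(\xi,\zeta).
\]
Each $z(u,w)$ has the law of $Z_\psi$. By linearity and orthogonality of
characters,
$\hat z(x,y,a,b)=Z_{(E^L_{x,a}\otimes E^R_{y,b})\psi}(\xi,\zeta)$. Since
the operators are projections,
\[
\E\,\hat z(x,y,a,b)^2
=\big\langle\psi,(E^L_{x,a}\otimes E^R_{y,b})\psi\big\rangle .
\]
In the Hilbert space of random functions on $U\times W$, with inner product
$\langle g,g'\rangle=\E\,\E_{u,w}\,g(u,w)g'(u,w)$, we therefore have
$\|z\|=1$ and $\|z-\Pi z\|\le\eta$.

Let $\tau=\tau(\xi,\zeta)$ be the table $\sgn z$, where $\sgn0=1$. Then
$\|\tau\|=1$, and $\langle\tau,z\rangle\ge1/\sqrt2$ by~\eqref{eq:l1}. Hence
\[
\big(\E\,\wt(\tau)\big)^{1/2}=\|\Pi\tau\|
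\ge\langle\Pi\tau,z\rangle=\langle\tau,\Pi z\rangle
\ge\frac1{\sqrt2}-\eta .
\]

\smallskip\noindent\emph{Rounding.}
The functions $\sgn Z_\psi$ and $\tau$ are Borel functions of
$(\xi,\zeta)$ with finitely many values. Finite unions of rectangles are
dense in a product measure space. So there are a finite Borel partition of
$\mathbb C^d$, whose cell containing $\xi$ we write $[\xi]$, and functions
$f$ and $t$ of two cells, such that
\[
\Pr\big(f([\xi],[\zeta])\ne\sgn Z_\psi(\xi,\zeta)\big)\le\eta,\qquad
\Pr\big(t([\xi],[\zeta])\ne\tau(\xi,\zeta)\big)\le\eta .
\]
Draw $u$ and $w$ uniformly, independently of each other and of
$\xi,\zeta$. Put
\[
\ell_F=[O^L_u\xi],\quad \ell_T=[\xi],\qquad
r_F=[O^R_w\zeta],\quad r_T=[\zeta].
\]
The two sources are independent and finitely supported. They are private,
because $O^L_u\xi$ has the law of $\xi$ for every $u$, and likewise on the
right.

By definition, $\sgn Z_\psi(O^L_u\xi,O^R_w\zeta)=\tau(\xi,\zeta)(u,w)$, and
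the pair $(O^L_u\xi,O^R_w\zeta)$ has the law of $(\xi,\zeta)$. So
$f(\ell_F,r_F)$ differs from $t(\ell_T,r_T)(u,w)$ with probability at most
$2\eta$. Also $\E\,\wt(t)\ge\E\,\wt(\tau)-\eta$. We conclude that
\[
\E[\score]\ge\Big(\frac1{\sqrt2}-\eta\Big)^2-9\eta-\frac1{10}>0.34 .
\qedhere
\]
\end{proof}

\subsection{From schemes to quantum strategies}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
If $\theta(p)\theta(q)=0$, the score is $0$ and there is nothing to prove.
Otherwise, condition $p$ on $u\ne\bot$ and $q$ on $w\ne\bot$. This divides
both sides of the inequality by $\theta(p)\theta(q)$. We may thus assume
$\theta(p)=\theta(q)=1$. We must show that $\E[\score]\le2\Delta$, where
\[
\Delta=\delta_F(p)+\delta_T(p)+\delta_F(q)+\delta_T(q).
\]
Let $\mu_i$ and $\nu_i$ be the laws of $\ell_i$ and $r_i$, and discard the
points of mass zero. Let $p_i$ be the law of $(u,\ell_i)$.

\smallskip\noindent\emph{Removing the leaks.}
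On the support of $p$, define
\[
\tilde p(u,\ell_F,\ell_T)=p(u,\ell_F,\ell_T)\prod_{i\in\{F,T\}}
\min\Big(1,\frac{\mu_i(\ell_i)}{|U|\,p_i(u,\ell_i)}\Big),
\]
and put $\tilde p=0$ elsewhere. Then $\tilde p\le p$. Since
$1-ss'\le(1-s)+(1-s')$ for $s,s'\in[0,1]$, the total mass of $p-\tilde p$
is at most $\delta_F(p)+\delta_T(p)$. Moreover, for every $u$,
\begin{equation}\label{eq:marg}
|U|\sum_{\ell_T}\tilde p(u,\ell_F,\ell_T)\le\mu_F(\ell_F),\qquad
|U|\sum_{\ell_F}\tilde p(u,\ell_F,\ell_T)\le\mu_T(\ell_T).
\end{equation}
Define $\tilde q$ from $q$ in the same way.

\smallskip\noindent\emph{Contractions.}
For $u\in U$, define $K^L_u\colon L^2(\mu_F)\to L^2(\mu_T)$ by
\[
(K^L_u\varphi)(\ell_T)=\frac{|U|}{\mu_T(\ell_T)}
\sum_{\ell_F}\tilde p(u,\ell_F,\ell_T)\,\varphi(\ell_F).
\]
The Cauchy--Schwarz inequality and the second part of~\eqref{eq:marg} give
\[
\mu_T(\ell_T)\,|(K^L_u\varphi)(\ell_T)|^2
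\le|U|\sum_{\ell_F}\tilde p(u,\ell_F,\ell_T)\,|\varphi(\ell_F)|^2 .
\]
Summing over $\ell_T$ and using the first part, we get $\|K^L_u\|\le1$.
Define contractions $K^R_w\colon L^2(\nu_F)\to L^2(\nu_T)$ from $\tilde q$
in the same way.

The function $f$ is a unit vector of
$L^2(\mu_F\otimes\nu_F)=L^2(\mu_F)\otimes L^2(\nu_F)$. Put
\[
h(\ell_T,r_T)(u,w)=\big((K^L_u\otimes K^R_w)f\big)(\ell_T,r_T).
\]
We regard $h$ and $t$ as vectors of the $L^2$ space of the product of
$\mu_T$, $\nu_T$ and the uniform measure on $U\times W$. The projection
$\Pi$ acts on this space through the variables $(u,w)$. We have $\|t\|=1$,
$\|h\|\le1$, and
\[
\langle h,t\rangle=\sum\tilde p(u,\ell_F,\ell_T)\,\tilde q(w,r_F,r_T)\,
f(\ell_F,r_F)\;t(\ell_T,r_T)(u,w),
\]
where the sum is over all six variables. Let $e$ be the probability that
$f\ne t(u,w)$ in the scheme. With $p,q$ in place of $\tilde p,\tilde q$,
the sum would equal $1-2e$. The non-negative measure
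$p\otimes q-\tilde p\otimes\tilde q$ has mass at most $\Delta$. Hence
\begin{equation}\label{eq:lower}
\langle h,t\rangle\ge1-2e-\Delta .
\end{equation}

\smallskip\noindent\emph{A quantum strategy.}
Put
\[
P^L_{x,a}=\E_\alpha\,\chi_a(\alpha)K^L_{(x,\alpha)},\qquad
P^R_{y,b}=\E_\beta\,\chi_b(\beta)K^R_{(y,\beta)} .
\]
By orthogonality of characters,
\[
\sum_a(P^L_{x,a})^*P^L_{x,a}
=\E_\alpha\,(K^L_{(x,\alpha)})^*K^L_{(x,\alpha)}\le I .
\]
For each $x$, add the deficit to one of the terms. This gives positive
operators $E^L_{x,a}\ge(P^L_{x,a})^*P^L_{x,a}$ on $L^2(\mu_F)$ that sum to
$I$. Define $E^R_{y,b}$ on $L^2(\nu_F)$ likewise. After complexification,
these operators and the state $f$ form a quantum strategy for $\calN$. The
Fourier coefficient $\hat h(x,y,a,b)$, as a function of $(\ell_T,r_T)$, is
$(P^L_{x,a}\otimes P^R_{y,b})f$. Therefore
\begin{align*}
\|\Pi h\|^2
&=\E_{x,y}\sum_{(a,b)\in D_{xy}}
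  \big\|(P^L_{x,a}\otimes P^R_{y,b})f\big\|^2\\
&\le\E_{x,y}\sum_{(a,b)\in D_{xy}}
  \big\langle f,(E^L_{x,a}\otimes E^R_{y,b})f\big\rangle
\le\val(\calN)\le\frac1{400}.
\end{align*}

\smallskip\noindent\emph{Conclusion.}
Let $\omega=\E\,\wt(t)$. The sources are independent, so $(\ell_T,r_T)$ has
law $\mu_T\otimes\nu_T$, and $\omega=\|\Pi t\|^2$. Thus
\[
\langle h,t\rangle
\le\|\Pi h\|\,\|\Pi t\|+\|h-\Pi h\|\,\|t-\Pi t\|
\le\frac1{20}+\sqrt{1-\omega}\le\frac1{20}+1-\frac\omega2 .
\]
Together with~\eqref{eq:lower}, this gives
$\E[\score]=\omega-4e-\frac1{10}\le2\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\calN$ be the free game given by Theorem~\ref{thm:mip}, and let
$\Gamma=\Gamma_\calN$.

\paragraph{The machine halts, and $k\ge2$.}
Take the scheme of Lemma~\ref{lem:complete}, and code its finitely many
messages as words. In round $1$, player $L_1$ draws $\ell_F$ according to
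$p$ and broadcasts it. In round $2$, player $L_2$ draws $\ell_T$ according
to $p$ given $\ell_F$, and broadcasts it. At the final move she draws $u$
according to $p$ given $(\ell_F,\ell_T)$. The right side does the same with
$q$. The receivers play $f(\ell_F,r_F)$ and $t(\ell_T,r_T)$, with empty
bets. All other messages are empty. Where this description does not apply,
a player sends the empty word and plays a fixed action.

The receivers get $0$, so player $0$ gets $\E[\score]>1/3$. We check that
this finite profile is a Nash equilibrium. The payoffs of
$L_1,L_2,R_1,R_2$ are constant. Player $0$ has one action and nobody hears
her. Nobody hears a receiver $i$ either, so her deviations do not change
the law of $(u,w,\ell_i,r_i)$. By privacy and independence of the sources,
$(u,w)$ is uniform and independent of $(\ell_i,r_i)$. Hence every way of
betting gives her expected payoff $0$.

\paragraph{The machine halts, and $k=1$.}
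Let $M_F$ and $M_T$ be the finite sets of values of $\ell_F$ and $\ell_T$.
Players $L_1$ and $L_2$ broadcast uniform elements $\ell_F\in M_F$ and
$\ell_T\in M_T$. At the final move $L_2$ knows both. She plays each
$u\in U$ with probability $p(u,\ell_F,\ell_T)$, and abstains with the
remaining probability. The right side does the same with $q$, and the
receivers play as before.

The event that nobody abstains has some probability $\kappa>0$.
Conditionally on this event, the two triples have law $p\otimes q$. Outside
it, all payoffs are $0$. So the argument above again shows that the profile
is a Nash equilibrium, and player $0$ gets more than $\kappa/3$.

\paragraph{The machine does not halt.}
Let $\sigma$ be an $\eps$-equilibrium of $\Gamma^k$. Let $\ell_F$ and
$\ell_T$ be the sequences of messages of $L_1$ and $L_2$, and let $u$ be
the action of $L_2$. Define $r_F,r_T,w$ symmetrically. The vertices visited
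before the final move carry no information. So $(u,\ell_F,\ell_T)$ is a
function of the seeds of $L_1$ and $L_2$, and $(w,r_F,r_T)$ is a function
of the seeds of $R_1$ and $R_2$. These triples define independent sources
$p$ and $q$.

The action of a receiver $i$ is a function of $\ell_i$, $r_i$ and her seed.
Fixing the seeds of $F$ and $T$ therefore yields a scheme with sources $p$
and $q$. We apply Lemma~\ref{lem:sound} and average over these two seeds:
\begin{equation}\label{eq:score}
\E[\score]\le2\lambda_F(p,q)+2\lambda_T(p,q).
\end{equation}

Now let receiver $i$ deviate in her bets only. On hearing $\ell_i=\ell$,
she bets on
\[
S_i=\Big\{u_0\in U:\ \Pr(u=u_0,\ \ell_i=\ell)>
\frac{\Pr(u\ne\bot,\ \ell_i=\ell)}{|U|}\Big\},
\]
and she chooses $S'_i$ from $r_i$ in the same way. The first bet pays only
if $w\ne\bot$, an event of probability $\theta(q)$ that is independent of
the left source. It thus yields $\theta(q)\delta_i(p)$ in expectation.
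Similarly, the second yields $\theta(p)\delta_i(q)$. Since $\sigma$ is an
$\eps$-equilibrium,
\begin{equation}\label{eq:bet}
\pay_i(\sigma)\ge\lambda_i(p,q)-\eps\qquad(i\in\{F,T\}).
\end{equation}
From~\eqref{eq:score} and~\eqref{eq:bet} we obtain
\[
\pay_0(\sigma)=\E[\score]-2\pay_F(\sigma)-2\pay_T(\sigma)\le4\eps .
\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:variants}}

\paragraph{The graph $H_{14}$.}
Suppose that $\calM$ halts, and take the scheme of
Lemma~\ref{lem:complete}. In round $1$, player $L_1$ draws
$(u,\ell_F,\ell_T)$ from $p$ and broadcasts the whole triple. In round $2$,
player $L_F$ broadcasts $\ell_F$ and player $L_T$ broadcasts $\ell_T$.
Player $L_2$ plays $u$. The right side does the same with $q$, and the
receivers play as before. All other messages are empty, and are ignored
whatever their content. Only $0$, $F$ and $T$ have non-constant payoffs,
and their messages are ignored. Receiver $i$ hears only $\ell_i$ and $r_i$.
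So this is a Nash equilibrium, and it gives player $0$ more than $1/3$.

Suppose that $\calM$ does not halt, and let $\sigma$ be an
$\eps$-equilibrium. For $i\in\{F,T\}$, let $\ell_i$ and $r_i$ be the pairs
of messages sent by $L_i$ and $R_i$. Let $m_i$ be the first message of
receiver $i$. A first message depends only on the seed of its sender. A
second message depends only on seeds within distance $1$, and an action on
seeds within distance $2$. Consequently:
\begin{itemize}
\item $\ell_i$ is a function of $m_i$ and of the seeds of $L_i$ and $L_1$;
\item $r_i$ is a function of $m_i$ and of the seeds of $R_i$ and $R_1$;
\item $u$ is a function of the seeds of $L_2,L_1,L_F,L_T,0,Z_1$;
\item $w$ is a function of the seeds of $R_2,R_1,R_F,R_T,Z_3,Z_2$.
\end{itemize}
Fix the seeds of $F$ and $T$. The two triples then depend on disjoint sets
of seeds, so they form independent sources $p$ and $q$. The action of
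receiver $i$ is a function of $(\ell_i,r_i)$. Lemma~\ref{lem:sound}
therefore applies.

The laws of $(u,\ell_i)$ and $(w,r_i)$ depend on the two fixed seeds only
through $m_i$. Hence $\lambda_i(p,q)$ is a function $\lambda_i(m_i)$ of
$m_i$ alone. Averaging gives
\[
\E[\score]\le2\,\E\lambda_F(m_F)+2\,\E\lambda_T(m_T).
\]
Receiver $i$ knows $m_i$, and given $m_i$ the pairs $(u,\ell_i)$ and
$(w,r_i)$ are independent. She can keep her messages and bet as in the
previous proof, using the laws conditioned on $m_i$. This earns
$\E\lambda_i(m_i)$. Thus $\pay_i(\sigma)\ge\E\lambda_i(m_i)-\eps$, and
$\pay_0(\sigma)\le4\eps$.

\paragraph{The game $\Gamma^\circ$.}
Suppose that $\calM$ halts. Code the messages of the scheme by words of a
common length $n\ge1$. Player $L_1$ spells $\ell_F$ with her first $n$
actions. Player $L_2$ spells $\ell_T$ with her actions at steps
$n+1,\dots,2n$. The right side does the same, and all other actions of
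these players and of the receivers at $v_0$ are $0$. Player $0$ leaves the
loop at step $2n$. If $v_1$ is reached after fewer than $2n$ steps, $L_2$
and $R_2$ abstain. Otherwise everybody plays as in the proof for $k\ge2$.

Player $0$ observes nothing about the sources. She gets $0$ if she leaves
earlier or never, and $\E[\score]>1/3$ if she leaves at any step from $2n$
on. The receivers cannot gain, for the same reason as before. So this is a
Nash equilibrium.

Suppose that $\calM$ does not halt, and let $\sigma$ be an
$\eps$-equilibrium. The number $K$ of steps spent at $v_0$ is a function of
the seed of player $0$, since she hears nobody. When $K=\infty$, the score
and all payoffs are $0$. Conditionally on $K=k<\infty$, let $\ell_F$ and
$\ell_T$ be the sequences of $k$ actions of $L_1$ and $L_2$ at $v_0$, and
likewise on the right. As in the proof of Theorem~\ref{thm:main}, we obtain
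independent sources $p_k$ and $q_k$, and~\eqref{eq:score} holds
conditionally on $K=k$. The receivers know $K$ when they bet. So receiver
$i$ can earn $\sum_{k<\infty}\Pr(K=k)\,\lambda_i(p_k,q_k)$. Averaging over
$K$ gives $\pay_0(\sigma)\le4\eps$.\hfill$\square$

\section{Complexity analysis}\label{app:complexity}

\begin{lemma}\label{lem:tarski}
Given $\Gamma$, $G$, $k$, $b$, a rational $\eps\ge0$ and a strict or
non-strict rational lower bound on $\pay_0$, one can decide whether
$\Gamma^k$ has a $b$-bounded $\eps$-equilibrium that satisfies the bound.
\end{lemma}

\begin{proof}
Forbidding messages longer than $b$ gives a finite game with perfect
recall. Its payoffs are polynomials in the probabilities that define a
profile. So the question, asked for this finite game, is a sentence of the
first-order theory of the reals, which is decidable by Tarski's theorem.

A $b$-bounded $\eps$-equilibrium of $\Gamma^k$ restricts to an
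$\eps$-equilibrium of the finite game. Conversely, extend an
$\eps$-equilibrium of the finite game by letting all players read longer
words as the empty word. A deviator who sends a longer word could instead
send the empty word and keep the long one in her seed. So the extension is
an $\eps$-equilibrium of $\Gamma^k$ with the same payoffs.
\end{proof}

\begin{lemma}\label{lem:trunc}
For every Nash equilibrium $\sigma$ of $\Gamma^k$ and every $\eps>0$, there
is a finite $\eps$-equilibrium whose payoffs are within $\eps$ of those of
$\sigma$.
\end{lemma}

\begin{proof}
We may assume that $k\ge1$ and, after rescaling, that payoffs lie in
$[0,1]$. Put $\eta=\eps/(2k|\Agt|)$. We choose finite sets $M_1,\dots,M_k$
of words, each containing the empty word, by induction. Only finitely many
histories of $s-1$ rounds have all their messages of round $s'$ in
$M_{s'}$, for each $s'<s$. Choose $M_s$ so that, after each of them, the
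message prescribed by $\sigma$ to each player lies in $M_s$ with
probability at least $1-\eta$.

Let $\sigma'$ follow $\sigma$, except that in round $s$ every word outside
$M_s$, sent or heard, is replaced by the empty word. As in the previous
proof, it suffices to consider deviations from $\sigma'$ that use only
words of $M_s$ in round $s$. Under such a deviation, or under no deviation,
the plays of $\sigma$ and $\sigma'$ can be coupled so that they differ with
probability at most $k|\Agt|\eta=\eps/2$. The corresponding payoffs thus
differ by at most $\eps/2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
For $k=0$, both problems are decidable by Lemma~\ref{lem:tarski}.

For $k=1$, rescale the payoffs to $[0,1]$, adjust $\gamma$ and $\eps$
accordingly, and compute the message length $b$ of
Theorem~\ref{thm:short} for the error $\min(\eps,1)$. Answer ``yes'' if and
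only if some $b$-bounded $\eps$-equilibrium gives player $0$ at least
$\gamma-\eps$. This can be tested by Lemma~\ref{lem:tarski}, and the answer
is correct by Theorem~\ref{thm:short}. For the exact problem, apply
Theorem~\ref{thm:main} with $\eps=0$: some Nash equilibrium of $\Gamma^1$
gives player $0$ a positive payoff if and only if $\calM$ halts.

For $k\ge2$, hardness follows from Theorem~\ref{thm:main}, because
$4/20<1/3-1/20$. For the upper bound, run the test above for
$b=0,1,2,\dots$, and halt when it succeeds. By Lemma~\ref{lem:trunc}, this
procedure halts whenever ``yes'' is required. It never halts when ``no'' is
required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:length}]
Suppose that the statement fails for some computable $B$. Let $\Gamma$ be
the game computed from $\calM$ in Theorem~\ref{thm:main}, and put
$b=B(\Gamma)$.

If $\calM$ halts, the first item holds for $\Gamma$, so the second fails.
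Thus some $\frac1{20}$-equilibrium gives player $0$ more than $1/5$, and
almost surely sends only messages of length at most $b$. At every view,
replace the longer messages it prescribes by the empty word. This changes
neither the payoffs nor the result of any deviation of $0$, $F$ or $T$,
since nobody hears these three players. The other players have constant
payoffs. So we obtain a $b$-bounded $\frac1{20}$-equilibrium that gives
player $0$ more than $1/5$.

If $\calM$ does not halt, no such equilibrium exists, by
Theorem~\ref{thm:main}. Lemma~\ref{lem:tarski} would therefore decide the
halting problem, a contradiction.
\end{proof}

\end{document}
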